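\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\To{\Rightarrow}
\def\Sub{\mathit{Sub}}
\def\CS{\mathit{CS}}
\def\rk{\mathop{\rm rk}}
\def\Jref{{\sf J}_{\mathit{ref}}}
\def\Js#1{{\sf J}^{\sharp}_{#1}}
\def\jc{\,{:}\,}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\it Proof. }}
\def\proofof#1{\par\medskip\noindent {\it Proof of Theorem \ref{#1}. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On the logic of sharp injective justification models:
reference-free axiomatization and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski axiomatized the sharp injective basic justification models by a decidable
logic $\Jref$ whose language is enlarged by reference constructions. We give a complete
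calculus in the ordinary justification language, where one rule with a fresh variable
expresses sharpness. The result holds for every fixed bound $k\ge 1$ on the number of
formulas that a justification may justify; injective models are the case $k=1$. All these
logics, and $\Jref$ itself, are coNP-complete. For $k=1$ the rule cannot be replaced by
axiom schemes or structural rules with a bounded number of justification variables. We
also axiomatize Artemov's sharp injective tautologies, whose atoms do not admit
substitution, for languages with infinitely many propositional letters and for every
injective constant specification.
\end{abstract}

\section{Introduction}
A basic justification model assigns a truth value to every formula and a set of formulas
$t^*$ to every justification term $t$. The assertion $t\jc F$ is true when $F\in t^*$, and
we then call $F$ a {\em conclusion} of $t$. The logic of these models is ${\sf J}^-$, the
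classical propositional logic with the axiom
\begin{equation}\label{APP}
s\jc (F\to G)\to(t\jc F\to [s\cdot t]\jc G).
\end{equation}

Artemov's analysis of Russell's Prime Minister example \cite{Art} uses a model with two
further properties. It is {\em sharp}: the conclusions of $s\cdot t$ are exactly the
results of Modus ponens applied to conclusions of $s$ and $t$. It is also {\em injective}:
no term has two conclusions. Artemov asked for a complete axiomatization of such models and
for the complexity of the resulting logics \cite[Sections 5.1 and 8]{Art}.

The closest earlier result is due to Krupski \cite{Kru17}.\footnote{Later versions are
\cite{Kru18} and \cite{Kru20}; to our knowledge the last one also axiomatizes each of the
two properties separately. We had no access to their texts, and all statements are quoted
from \cite{Kru17}.} He treats the atoms of the logical language as variables for arbitrary
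expressions of a model, and he adds {\em references} $v_t$ that name the conclusion of
$t$. In this language he defines the logic $\Jref$ and proves that it is sound, complete
and decidable. In the language without references, \cite{Kru17} gives a calculus for
injectivity alone, and it states no complexity bound. We improve this result in the
following ways.

{\em Language and models.} We define a calculus $\Js{k}$ without references and prove
that it is sound and complete for the sharp models in which every term has at most $k$
conclusions (Theorems \ref{SOUND} and \ref{COMPLETE}). The logic $\Jref$ is conservative
over $\Js{1}$.

{\em Complexity.} The logic $\Jref$ and every $\Js{k}$ are coNP-complete (Corollary
\ref{CONP}). For $k=1$ the problem is hard already on formulas of the form
$t\jc p\to p$ (Corollary \ref{FACTIVE}).

{\em Artemov's tautologies.} The question in \cite{Art} concerns formulas that are true in
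sharp injective models as they stand, without substitution. The example given there,
\begin{equation}\label{EXAMPLE}
\neg\bigl(x\jc (p\to q)\wedge y\jc p\wedge [x\cdot y]\jc r\bigr),
\end{equation}
is not a theorem of $\Jref$, because an interpretation may identify $q$ and $r$. We
axiomatize this larger set of formulas too, with Modus ponens as the only rule and with any
injective constant specification (Theorem \ref{LITERAL}). Here the language must have
infinitely many propositional letters.

{\em Form of the calculus.} The calculus $\Js{1}$ has a rule with a fresh variable and,
like $\Jref$, an infinite family of Unification axioms. The rule cannot be replaced by
structural rules with a bounded number of justification variables (Theorem \ref{NORULES}).
The Unification axioms of $\Js{k}$ and of $\Jref$ cannot be replaced by schemes with a
bounded number of propositional variables (Theorem \ref{NOSCHEMES}).

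The main tool is a wider class of structures, quasi-models, whose formulas need not be
finite trees. An acyclic finite part of a quasi-model can be copied into an ordinary
model. This lemma takes the place of the saturation procedure of \cite{Kru17}. It yields
completeness, the upper complexity bound and Theorem \ref{NOSCHEMES}.

\section{Preliminaries}
\subsection{Basic justification models (cf. \cite{Art}, \cite{Kru17})}
For disjoint countable sets $P^0$ and $J^0$ of atoms, the language $L(P^0,J^0)$ has terms
and formulas
$$
t::=x\mid t\cdot t,\qquad F::=\bot\mid p\mid F\to F\mid t\jc F\qquad (x\in J^0,\ p\in P^0).
$$
Both are called {\em expressions}. They form a free two-sorted algebra of signature
$\Omega=\{\bot,\to,:,\cdot\}$. We put $\neg F=F\to\bot$ and $\top=\neg\bot$, and we use
the other connectives as the usual abbreviations. The length of $F$ is $|F|$. Formulas
$t\jc F$ are {\em assertions}. In speaking of tautologies and Boolean valuations we treat
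assertions as propositional atoms. For sets of formulas $S,T$ let
$$
S\rhd T=\{G\mid F\to G\in S\mbox{ for some }F\in T\}.
$$

A {\em basic justification model}, or simply a {\em model}, is a language $L(P^0,J^0)$ with
a map $*$ that sends formulas to $\{0,1\}$ and terms to sets of formulas, so that
\begin{equation}\label{MODEL}
\begin{array}{c}
\bot^*=0,\qquad (F\to G)^*=1\Leftrightarrow F^*\le G^*,\\[3pt]
(t\jc F)^*=1\Leftrightarrow F\in t^*,\qquad s^*\rhd t^*\subseteq (s\cdot t)^*.
\end{array}
\end{equation}
A model is {\em sharp} if the last inclusion is always an equality. It is {\em $k$-bounded}
if every $t^*$ has at most $k$ members, and {\em injective} if it is $1$-bounded. Throughout
the paper $k\ge1$ is a fixed integer.

Any choice of truth values for $P^0$ and of sets of conclusions for $J^0$ extends to a
unique sharp model. If the chosen sets have at most $k$ members, this model is
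$k$-bounded, since $S\rhd T$ has no more members than $S$. We will specify sharp models in
this way.

\subsection{Unification}
Let $P$ and $J$ be countably infinite sets of propositional and justification variables,
and let $L=L(P,J)$. A {\em substitution} is an endomorphism of $L$. We write maps of this
kind on the right. A solvable finite system of equations between expressions has a most
general unifier (m.g.u.). Solvability can be tested, and an m.g.u. can be computed as a
directed acyclic graph, in polynomial time \cite{PW}.

\begin{defin}\rm
Let $\Gamma=\{t_1\jc F_1,\ldots,t_n\jc F_n\}$. A substitution $\theta$ is a {\em
$k$-unifier} of $\Gamma$ if $\Gamma\theta$ does not contain $k+1$ different assertions
$t\jc X_0,\ldots,t\jc X_k$ with the same $t$. For a finite set $\Pi$ of pairs of formulas we
write $\Gamma\To_k\Pi$ if for every $k$-unifier $\theta$ of $\Gamma$ there is a pair
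$(A,B)\in\Pi$ with $A\theta=B\theta$.
\end{defin}

\begin{lem}\label{UNIF}
The relation $\Gamma\To_k\Pi$ is decidable. If $\Gamma\To_1\Pi$, then either $\Gamma$ has no
$1$-unifier or a single pair from $\Pi$ is identified by all its $1$-unifiers.
\end{lem}
\proof Suppose that a $k$-unifier $\theta$ identifies no pair from $\Pi$. Let $\theta_0$ be
an m.g.u. of those equations $F_i=F_j$ that $\theta$ solves. Whatever $\theta_0$ identifies
is identified by $\theta$, and the two substitutions identify the same pairs $F_i,F_j$. So
$\theta_0$ is also a $k$-unifier that identifies no pair from $\Pi$. Hence it suffices to
test the m.g.u.'s of finitely many systems.

For $k=1$, start with the identity substitution and unify $F_i$ with $F_j$ whenever $t_i$
and $t_j$ have become equal. Every $1$-unifier is an instance of the current substitution.
The process either fails or ends with a $1$-unifier, and a pair identified by the latter is
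identified by all its instances. \qed

\section{Sharp justification logics $\Js{k}$}
Unification axioms go back to Artemov and Stra{\ss}en \cite{AS} and were developed by
Krupski \cite{KruAPAL}, \cite{KruTCS}, \cite{Kru17}. We use the semantics of \cite{Kru17}.
Let $L^v$ be the extension of $L$ by an atomic formula $v_t$ for each term $t$.

\begin{defin}\label{INT}\rm
An {\em interpretation} of $L$ in a model $M$ is a homomorphism $\sigma$ from $L$ to the
language of $M$. An interpretation of $L^v$ is a homomorphism from $L^v$ to this language
that satisfies two conditions: $s\sigma=t\sigma$ implies $v_s\sigma=v_t\sigma$, and
$v_t\sigma\in(t\sigma)^*$ whenever $(t\sigma)^*\ne\emptyset$. A formula $F$ is {\em true
under $\sigma$} if $(F\sigma)^*=1$. It is {\em $k$-valid} if it is true under all
interpretations in all sharp $k$-bounded models.
\end{defin}

The following theorem is used only for our statements about $\Jref$.

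\begin{theo}[{\cite[Theorems 4 and 5]{Kru17}}]\label{KRU}
A formula of $L^v$ is provable in $\Jref$ iff it is $1$-valid.
\end{theo}

The calculus $\Js{k}$ in the language $L$ has the axioms
\begin{description}
\item[(A0)] all classical tautologies,
\item[(A1)] all formulas (\ref{APP}), \hfill (Application)
\item[(A2$_k$)] $\bigwedge\Gamma\to\bigvee\limits_{(A,B)\in\Pi}(A\leftrightarrow B)$
\quad if\quad $\Gamma\To_k\Pi$. \hfill (Unification)
\end{description}
The empty conjunction is $\top$ and the empty disjunction is $\bot$. The {\bf inference
rules} are Modus ponens and
$$
\frac{s\jc (q\to F)\wedge t\jc q\ \to\ G}{[s\cdot t]\jc F\ \to\ G}\,,
\eqno{\mbox{(Sharpness)}}
$$
where the variable $q\in P$ occurs neither in $F$ nor in $G$.

By Lemma \ref{UNIF} the set of axioms is decidable, and (A2$_1$) follows from its
instances with one pair. (If $\Gamma$ has no $1$-unifier, use the pair $(\top,\bot)$.) These
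instances are the reference-free Unification axioms of \cite{Kru17}. So the Sharpness rule
is all that $\Js{1}$ adds to the logic of injective models. The rule has the form of
existential elimination. Rules with a fresh propositional variable are familiar in modal
logic from Gabbay's irreflexivity rule \cite{Gab}.

\begin{theo}\label{SOUND}
The axioms of $\Js{k}$ are true under all interpretations in all $k$-bounded models, sharp
or not. Every theorem of $\Js{k}$ is $k$-valid.
\end{theo}
\proof The cases (A0), (A1) and Modus ponens follow from (\ref{MODEL}).

Case (A2$_k$). Let $\bigwedge\Gamma$ be true under $\sigma$ in a $k$-bounded model. Embed
the language of the model in $L$ by an injective renaming $\lambda$ of atoms. Then
$\sigma\lambda$ is a $k$-unifier of $\Gamma$. So $A\sigma=B\sigma$ for some $(A,B)\in\Pi$.

Case of the Sharpness rule. Let the premise be true under all interpretations in a sharp
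model, and let $[s\cdot t]\jc F$ be true under $\sigma$. There is $X\in(t\sigma)^*$ with
$X\to F\sigma\in(s\sigma)^*$. Change the value of $\sigma$ at $q$ to $X$. This does not
affect $s,t,F,G$, so the premise gives $(G\sigma)^*=1$. \qed

\section{Completeness and complexity}
\begin{theo}\label{COMPLETE}
Let $F$ be a formula of $L$ with $\Js{k}\not\vdash F$. Then $F$ is false under some
interpretation in a sharp $k$-bounded model.
\end{theo}

We first refute $F$ in a structure of a more general kind.

\begin{defin}\rm
A {\em quasi-model} is a two-sorted $\Omega$-algebra with a map $*$ satisfying
(\ref{MODEL}), in which the three binary operations are injective and the set $\{\bot\}$,
the range of $\to$ and the range of $:$ are pairwise disjoint. Its elements are again
called terms and formulas. Sharpness, $k$-boundedness and interpretations are defined as
for models.
\end{defin}

If $d=a\circ b$ for a binary operation $\circ$, then $a$, $b$ and $\circ$ are determined by
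$d$. We call $a$ and $b$ the {\em components} of $d$. An element of a set $D$ is {\em
compound in $D$} if it has components and both belong to $D$. A {\em cycle in $D$} is a
sequence $d_0,\ldots,d_m=d_0$, $m\ge1$, of elements compound in $D$ such that each
$d_{i+1}$ is a component of $d_i$. Every model is a quasi-model without cycles.

Let $\Sub(F)$ be the set of subexpressions of $F$, where the subterms of $t$, including $t$,
count as subexpressions of $v_t$. For an interpretation $\sigma$ put
$$
D(F,\sigma)=\{e\sigma\mid e\in\Sub(F)\}\ \cup\
\bigcup\{(t\sigma)^*\mid t\in\Sub(F)\mbox{ is a term}\}.
$$
This set contains all conclusions of all its terms. In a $k$-bounded quasi-model it has at
most $(k+1)|F|$ elements. The next lemma plays the role that filtration plays in modal
logic.

\begin{lem}[Copying lemma]\label{COPY}
Let $\sigma$ be an interpretation of $L$ or $L^v$ in a sharp $k$-bounded quasi-model. Let
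$F$ be false under $\sigma$, and suppose that $D(F,\sigma)$ has no cycles. Then $F$ is
false under an interpretation $\tau$ in a sharp $k$-bounded model $M$. Moreover, there is a
set $H$ of at most $(k+1)|F|$ expressions of $M$, closed under subexpressions, that
contains $e\tau$ for all $e\in\Sub(F)$ and all conclusions of atomic justifications.
\end{lem}
\proof Let $D=D(F,\sigma)$. Define a map $h$ on $D$ as follows. If $\bot\in D$, put
$h(\bot)=\bot$. If $a\circ b$ is compound in $D$, put $h(a\circ b)=h(a)\circ h(b)$. Send the
remaining elements to pairwise different atoms of the appropriate sorts. The recursion
terminates because $D$ is finite and has no cycles. By induction on the length of $h(d)$,
the map $h$ is injective. Its image $H=h[D]$ is closed under subexpressions.

Let $M$ be the following sharp model, with infinitely many atoms of each sort. A
propositional atom $h(d)$ has the value $d^*$, and an atomic justification $h(d)$ has the
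set of conclusions $h[d^*]$. All other atoms are false or have no conclusions. This model
is $k$-bounded. We claim that for all $d\in D$
\begin{equation}\label{TRUTH}
h(d)^*=h[d^*]\ \mbox{ if $d$ is a term},\qquad h(d)^*=d^*\ \mbox{ if $d$ is a formula}.
\end{equation}

We use induction on the length of $h(d)$. Only elements compound in $D$ need an argument.
Let $d=a\cdot b$, so that $h(d)^*=h[a^*]\rhd h[b^*]$. If $Y\in d^*$, then by sharpness
$X\to Y\in a^*$ for some $X\in b^*$. The formulas $X$, $Y$ and $X\to Y$ belong to $D$. Hence
$h(X\to Y)=h(X)\to h(Y)$ and $h(Y)\in h(d)^*$. Conversely, let $B\in h(d)^*$. Then
$h(Z)=h(X)\to B$ for some $Z\in a^*$ and $X\in b^*$. By the definition and the injectivity
of $h$, we have $Z=X\to Y$ with $Y\in D$ and $h(Y)=B$. So $B\in h[d^*]$.

If $d=a\jc b$, then $h(b)\in h(a)^*=h[a^*]$ iff $b\in a^*$. The case $d=a\to b$ is immediate.
This proves (\ref{TRUTH}).

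Put $z\tau=h(z\sigma)$ for the variables $z\in(P\cup J)\cap\Sub(F)$, and choose $\tau$
arbitrarily on the rest of $P\cup J$. Then $t\tau=h(t\sigma)$ for all terms $t\in\Sub(F)$.
In the case of $L^v$, put $v_t\tau=h(v_t\sigma)$ for $v_t\in\Sub(F)$. These values satisfy
both conditions of Definition \ref{INT}, by the injectivity of $h$ and by (\ref{TRUTH}).
Thus $t\tau\mapsto v_t\tau$ is a partial function on the terms of $M$. Extend it to all
terms, choosing a conclusion if there is one and $\bot$ otherwise, and use it to interpret
the remaining references.

Now $e\tau=h(e\sigma)$ for all $e\in\Sub(F)$, and $(F\tau)^*=0$ by (\ref{TRUTH}). \qed

\begin{lem}\label{CANON}
If $\Js{k}\not\vdash F$, then $F$ is false under an interpretation in a sharp $k$-bounded
quasi-model without cycles.
\end{lem}
\proof Call a set of formulas {\em consistent} if $\Js{k}$ does not refute any finite
conjunction of its members. Enumerate the formulas of $L$ as $X_0,X_1,\ldots$

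{\em Witnesses.} We follow the usual Henkin construction. Let $W_0=\{\neg F\}$. If
$W_n\cup\{X_n\}$ is inconsistent, obtain $W_{n+1}$ by adding $\neg X_n$. Otherwise add $X_n$.
If in the latter case $X_n=[s\cdot t]\jc Y$, add also $s\jc (q\to Y)$ and $t\jc q$ for a
variable $q$ that does not occur in $W_n\cup\{X_n\}$. This preserves consistency. Indeed,
otherwise
$$
\Js{k}\vdash s\jc (q\to Y)\wedge t\jc q\to\neg\bigl(\textstyle\bigwedge W_n\wedge X_n\bigr),
$$
and the Sharpness rule gives $X_n\to\neg(\bigwedge W_n\wedge X_n)$, contrary to the
consistency of $W_n\cup\{X_n\}$. The union $W$ of the sets $W_n$ is maximal consistent.

{\em Congruence.} Let $\Gamma_n$ be the set of assertions in $W\cap\{X_0,\ldots,X_n\}$, and
let
$$
\Pi_n=\{(X_i,X_j)\mid i,j\le n,\ X_i\in W,\ X_j\notin W\}.
$$
The formula $\bigwedge\Gamma_n\to\bigvee_{(A,B)\in\Pi_n}(A\leftrightarrow B)$ is not in $W$,
so it is not an axiom. Hence $\Gamma_n$ has a $k$-unifier $\theta_n$ that identifies no pair
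from $\Pi_n$.

There are countably many pairs of expressions. By the diagonal argument there is an
infinite set $I$ of indices such that, for each pair $e,e'$, the equality
$e\theta_n=e'\theta_n$ either holds for all large $n\in I$ or fails for all large $n\in I$.
Write $e\sim e'$ in the first case. On every finite set of expressions, $\sim$ agrees with
the kernel of $\theta_n$ for all large $n\in I$.

It follows that $\sim$ is a congruence of $L$, and that the quotient algebra has the
injectivity and disjointness properties required of a quasi-model. The quotient has no
cycles: if the class $\widetilde{e'}$ is a component of the class $\widetilde e$, then
$e'\theta_n$ is shorter than $e\theta_n$ for all large $n\in I$. Finally, $X\sim Y$ implies
$X\in W\Leftrightarrow Y\in W$, by the choice of $\Pi_n$.

{\em Quasi-model.} We can therefore define
$$
\widetilde X^{\,*}=1\Leftrightarrow X\in W,\qquad
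\widetilde X\in\widetilde t^{\;*}\Leftrightarrow t\jc X\in W.
$$
Conditions (\ref{MODEL}) follow from the maximal consistency of $W$ and from (A1). The
witnesses give sharpness. If $t\jc Y_0,\ldots,t\jc Y_k\in W$ with pairwise inequivalent $Y_i$,
then $\theta_n$ is not a $k$-unifier of $\Gamma_n$ for large $n\in I$. So the quasi-model is
$k$-bounded. The formula $F$ is false under $e\mapsto\widetilde e$. \qed

\proofof{COMPLETE} Apply Lemma \ref{COPY} to the interpretation given by Lemma
\ref{CANON}. \qed

\begin{cor}\label{CONP}
The logics $\Js{k}$ and $\Jref$ are coNP-complete. A formula of $L$ is provable in $\Jref$
iff it is provable in $\Js{1}$.
\end{cor}
\proof By Theorems \ref{KRU}, \ref{SOUND} and \ref{COMPLETE} we may speak of validity
instead of provability. Every interpretation of $L$ extends to $L^v$, which gives the
second claim. A purely propositional formula is $k$-valid iff it is a tautology, which
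gives hardness.

To certify that $F$ is not $k$-valid, guess a set $H$ of at most $(k+1)|F|$ expressions
closed under subexpressions. Represent it as a directed acyclic graph in which no two nodes
have the same label and the same ordered list of children. Guess a truth value for each
propositional atom of $H$, at most $k$ conclusions in $H$ for each atomic justification of
$H$, and a node $z\tau$ of the right sort for each variable or reference $z\in\Sub(F)$.

The values of the atoms determine a sharp $k$-bounded model. The conclusions of a term of
$H$ are subformulas of conclusions of atoms, so they lie in $H$. Compute them bottom-up,
and then compute the truth values of the formulas of $H$. Find the nodes $e\tau$ for
$e\in\Sub(F)$, and reject if one is missing. Check that the references of $F$ satisfy both
conditions of Definition \ref{INT} and that $F\tau$ is false.

This takes polynomial time. An accepted assignment extends to an interpretation, as at the
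end of the proof of Lemma \ref{COPY}. Conversely, that lemma turns any countermodel into a
certificate that is accepted. \qed

\section{Sharp injective tautologies}
We turn to Artemov's formulation of the problem. Fix a language $L(P^0,J^0)$. Its formulas
are now evaluated directly in models over this language. An {\em injective constant
specification} is a set $\CS$ of assertions $c\jc A$ with $c\in J^0$, at most one for each
$c$. We need no restriction on the formulas $A$. A {\em $\CS$-model} is a model in which
all members of $\CS$ are true. Let $\CS_F$ consist of those $c\jc A\in\CS$ for which $c$
occurs in $F$.

The axioms use the standard equations of type inference \cite{Hin}, \cite{Wand}. Let
$\Gamma$ be a finite set of assertions. Call $t$ a {\em subject} of $\Gamma$ if
$t\jc X\in\Gamma$ for some $X$. Take an unknown formula $\alpha_u$ for each subterm $u$ of a
subject, and form the system
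\begin{equation}\label{TYPING}
\begin{array}{ll}
\alpha_t=X & \mbox{for } t\jc X\in\Gamma,\\
\alpha_s=\alpha_u\to\alpha_{s\cdot u} & \mbox{for subterms $s\cdot u$ of subjects.}
\end{array}
\end{equation}
The atoms from $P^0\cup J^0$ are constants in this system. If it is solvable, fix an m.g.u.
$\theta$. Put $x^\Gamma=\{\alpha_x\theta\}$ for the atoms $x$ of the subjects,
$x^\Gamma=\emptyset$ for the other $x\in J^0$, and
$(s\cdot u)^\Gamma=s^\Gamma\rhd u^\Gamma$. Consider the following axioms, in which $Y$
contains no unknowns.
\begin{description}
\item[(T1)] $\neg\bigwedge\Gamma$ \quad if (\ref{TYPING}) has no solution,
\item[(T2)] $\bigwedge\Gamma\to s\jc Y$ \quad if (\ref{TYPING}) is solvable and
$Y\in s^\Gamma$.
\end{description}
For example, (\ref{EXAMPLE}) is an instance of (T1). The axioms can be recognized in
polynomial time, since the members of $s^\Gamma$ are represented by nodes of the graph of
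$\theta$.

\begin{theo}\label{LITERAL}
Let $P^0$ be infinite and let $\CS$ be an injective constant specification. For a formula
$F$ of $L(P^0,J^0)$ the following are equivalent:
\begin{enumerate}
\item $F$ is true in all sharp injective $\CS$-models over this language;
\item $F$ is derivable by Modus ponens from tautologies, $\CS$, {\rm (T1)} and {\rm (T2)}.
\end{enumerate}
The instances of {\rm (T1)} and {\rm (T2)} can be taken of length polynomial in the total
length of $F$ and $\CS_F$. If $\CS_F$ is computable from $F$ in polynomial time, the set of
these formulas is coNP-complete.
\end{theo}
\proof Let $\Gamma$ be true in a sharp injective model. Every subterm of a subject has
exactly one conclusion, and these conclusions solve (\ref{TYPING}). So (T1) is sound. The
solution has the form $\theta\lambda$. By induction on $s$, $Y\in s^\Gamma$ implies
$Y\lambda\in s^*$. So (T2) is sound.

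For the converse, let $\Delta$ consist of $\CS_F$ and all assertions that are subformulas
of $F$. Let $w$ be a Boolean valuation of $\Delta$ and of the letters of $F$, and let
$\Gamma$ be the set of members of $\Delta$ true under $w$. Call $w$ {\em coherent} if
$\CS_F\subseteq\Gamma$, the system (\ref{TYPING}) is solvable, and $\Gamma$ contains every
$s\jc Y\in\Delta$ with $Y\in s^\Gamma$. By soundness, every sharp injective $\CS$-model induces
a coherent valuation. We show that every coherent $w$ is induced by such a model.

Identify the unknowns in the formulas $\alpha_u\theta$ with distinct letters of $P^0$ that
occur neither in $F$ nor in $\CS_F$. Define a sharp injective model as follows. The letters
of $F$ are evaluated by $w$, and the other letters arbitrarily. An atom $x\in J^0$ that
occurs in $F$ has $x^*=x^\Gamma$. Any other atom of $J^0$ has the conclusion prescribed by
$\CS$ if there is one, and no conclusion otherwise.

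For $s\jc Y\in\Delta$ all atoms of $s$ occur in $F$, so $s^*=s^\Gamma$. The equations
(\ref{TYPING}) give $u^\Gamma=\{\alpha_u\theta\}$ for all subterms $u$ of subjects. Hence all
members of $\Gamma$ are true, and in particular we have a $\CS$-model. By coherence the
other members of $\Delta$ are false. So the model induces $w$.

Thus condition 1 holds iff all coherent valuations satisfy $F$. A valuation is coherent if
it satisfies $\CS_F$ and all instances of (T1), (T2) with $\Gamma\subseteq\Delta$ and
$s\jc Y\in\Delta$. So under condition 1 the formula $F$ is a tautological consequence of these
formulas. This gives condition 2 and the bound on lengths. Coherence can be checked in
polynomial time given $F$ and $\CS_F$, which gives membership in coNP. Purely propositional
formulas give hardness. \qed

\section{Limits of axiomatization}
We return to the language $L$. A {\em structural rule} $F_1,\ldots,F_r/G$ allows one to infer
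$G\sigma$ from $F_1\sigma,\ldots,F_r\sigma$ for every substitution $\sigma$. An axiom scheme is
the case $r=0$.

\subsection{The Sharpness rule}
\begin{theo}\label{NORULES}
Let $n\ge1$ and let $\mathcal R$ be a set of structural rules, each with at most $n$
justification variables. Then the calculus consisting of {\rm (A0), (A1), (A2$_1$)}, Modus
ponens and $\mathcal R$ does not have the same theorems as $\Js{1}$. In particular, $\Js{1}$
has no axiomatization by finitely many axiom schemes and structural rules.
\end{theo}

The proof uses terms that prescribe the shape of their conclusion. Their existence is an
analogue, for terms built from variables alone, of Hindley's converse principal type
theorem \cite{Hin}.

Call a formula {\em implicational} if it is built from propositional variables by $\to$
alone. Given finitely many such formulas, choose distinct variables $y_A\in J$ for their
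subformulas $A$, and put
$$
T_q=y_q\quad(q\in P),\qquad
T_{A\to B}=y_{A\to B}\cdot\bigl((y_{A\to B}\cdot T_B)\cdot T_A\bigr).
$$
The length of $T_A$ is linear in $|A|$.

\begin{lem}\label{SHAPE}
{\rm (a)} Let $\tau$ and $\rho$ be interpretations in a sharp injective model, with
$(y_q\tau)^*\subseteq\{q\rho\}$ for all variables $q$ of $A$. Then
$(T_A\tau)^*\subseteq\{A\rho\}$.

{\rm (b)} Let $\rho$ be a substitution. In any sharp model over $L$ with
$y_q^*=\{q\rho\}$ and $y_{A\to B}^*=\{(B\to(A\to B))\rho\}$ for all chosen variables, we have
$T_A^*=\{A\rho\}$ for all the formulas $A$ considered.
\end{lem}
\proof (a) Use induction. Suppose that $T_{A\to B}\tau$ has a conclusion $Z$. By sharpness
all its subterms have conclusions, and those of $T_A\tau$ and $T_B\tau$ are $A\rho$ and
$B\rho$. Let $Y$ be the conclusion of $((y_{A\to B}\cdot T_B)\cdot T_A)\tau$. The unique
conclusion of $y_{A\to B}\tau$ equals both $B\rho\to(A\rho\to Y)$ and $Y\to Z$. So $Y=B\rho$
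and $Z=A\rho\to B\rho$.

(b) By induction, the three displayed applications in $T_{A\to B}$ yield in turn
$(A\to B)\rho$, $B\rho$ and $(A\to B)\rho$. \qed

Fix $n$, distinct variables $x_0,\ldots,x_n\in J$ and a variable $p\in P$. Put
$$
u_0=x_0\cdot x_0,\qquad u_i=u_{i-1}\cdot x_i\quad(1\le i\le n).
$$
No formula $X$ has the form $X\to Y$. So $u_0$ has no conclusion under any interpretation
in a sharp injective model. By sharpness the same holds for $u_n$, and
$\neg(u_n\jc p)$ is $1$-valid.

Let $M_0$ and $M_1$ be the models over $L$ in which all propositional variables are true
and all terms have no conclusions, with one exception: $u_n^*=\{p\}$ in $M_1$. They satisfy
(\ref{MODEL}) because no conclusion is an implication. Both are injective, and $M_0$ is
sharp. The next lemma lets sharp models imitate $M_1$ on formulas with at most $n$
justification variables.

\begin{lem}\label{IMITATE}
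Let $\Phi$ be a finite set of formulas with at most $n$ justification variables in total,
and let $\sigma$ be a substitution. There are a substitution $\sigma'$ and a formula $E$
with the following properties.
\begin{enumerate}
\item If $\tau$ is an interpretation in a sharp injective model and
$\varepsilon=(E\tau)^*$, then for each $X\in\Phi$ the value of $X\sigma'\tau$ equals the
value of $X\sigma$ in $M_\varepsilon$.
\item $E$ is true under some interpretation in a sharp injective model.
\end{enumerate}
\end{lem}
\proof We may assume that $\Phi$ is closed under subformulas. Define the rank by
$\rk(X\to Y)=\rk(Y)+1$, and let it be $0$ for all other formulas. Choose $d\ge2$ such that
$\rk(X)\le d-2$ for all $X\in\Phi$. Fix $q\in P$ and put
$$
S_0=q,\qquad S_{l+1}=q\to S_l,
$$
$$
B_i=S_{(i+1)d},\qquad C_n=S_d,\qquad C_{i-1}=B_i\to C_i\qquad(1\le i\le n).
$$

{\em The substitution on terms.} Let $V$ be the set of values $z\sigma$ of the
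justification variables $z$ of $\Phi$. It has at most $n$ members, so there is $m\le n$ with
$x_m\notin V$. Call the terms $x_i$ $(m<i\le n)$ and $u_j$ $(m\le j\le n)$ {\em special}. For
special terms define
$$
x_i'=T_{B_i},\qquad u_m'=T_{C_m},\qquad u_i'=u_{i-1}'\cdot x_i'\qquad(m<i\le n).
$$
For a justification variable $z$ put $z\sigma'=(z\sigma)'$ if $z\sigma$ is special, and
$z\sigma'=u_0$ otherwise.

{\em The substitution on formulas.} Let $R$ be the tautology obtained from $S_d$ by
replacing $q$ with $\bot$, and let $E=u_n'\jc R$. For $r\in P$ with $r\sigma=p$ put
$r\sigma'=R$. For any other $r\in P$ choose $r\sigma'\in\{\bot,\top,E,\neg E\}$ so that, when
$E$ has the value $\varepsilon$, the formula $r\sigma'$ has the value of $r\sigma$ in
$M_\varepsilon$.

Take the model of Lemma \ref{SHAPE}(b) with $q\rho=\bot$, in which the remaining
justification variables have no conclusions. There $u_n'$ has the conclusion $R$, which
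proves property 2.

To prove property 1, fix $\tau$. Let $Z$ be the conclusion of $y_q\tau$, or $\bot$ if there
is none. Write $\overline A$ for the result of replacing $q$ with $Z$ in $A$. By Lemma
\ref{SHAPE}(a) and sharpness,
\begin{equation}\label{SPECIAL}
(x_i'\tau)^*\subseteq\{\overline B_i\},\qquad (u_j'\tau)^*\subseteq\{\overline C_j\}
\end{equation}
for the special terms. The formulas $\overline B_1,\ldots,\overline B_n,\overline C_n$ have
different lengths and the antecedent $Z$. For $j<n$ the formula $\overline C_j$ has the
antecedent $\overline B_{j+1}$. So all the $\overline B_i$ and $\overline C_j$ are pairwise
different, and all are longer than $Z$. In the following claims $t$ is a term in the
variables of $\Phi$.

\smallskip
{\em Claim 1. If $t\sigma$ is special, then $t\sigma'=(t\sigma)'$.} This holds for variables
by definition. Let $t=t_1\cdot t_2$ and $t\sigma=u_j$, $j\ge m$. Then $t_2\sigma=x_j$, so $t_2$
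is a variable and $x_j\in V$. Hence $j>m$. Both $t_1\sigma=u_{j-1}$ and $t_2\sigma$ are
special, and the induction hypothesis applies.

\smallskip
{\em Claim 2. If $t\sigma'\tau$ has a conclusion, then $t\sigma$ is special.} This holds for
variables because $u_0\tau$ has no conclusion. Let $t=t_1\cdot t_2$. By sharpness,
$t_1\sigma'\tau$ has a conclusion whose antecedent is the conclusion of $t_2\sigma'\tau$. By
induction $t_1\sigma$ and $t_2\sigma$ are special, so Claim 1 and (\ref{SPECIAL}) apply to
them. The antecedent cannot be $Z$. Therefore $t_1\sigma=u_{j-1}$ for some $j$ with
$m<j\le n$, and the antecedent is $\overline B_j$. It follows that $t_2\sigma=x_j$ and
$t\sigma=u_j$.

\smallskip
{\em Claim 3. Let $X\in\Phi$. Then $X\sigma'\tau\ne\overline B_i$ for all $i$. If
$X\sigma'\tau=\overline C_j$, then $j=n$ and $X\sigma=p$.} Write
$X=X_1\to(\cdots\to(X_l\to X_0))$ with $l=\rk(X)\le d-2$. If $X_0\sigma\ne p$, then
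$\rk(X\sigma'\tau)\le l+1<d$. If $X_0\sigma=p$, then $X_0$ is a variable, $X_0\sigma'\tau=R$,
and $\rk(X\sigma'\tau)=l+d<2d$. Since $\rk(\overline B_i)\ge 2d$, the first statement
follows.

Now let $X\sigma'\tau=\overline C_j$. Since $\rk(\overline C_j)\ge d$, we have $X_0\sigma=p$.
The antecedent of $X\sigma'\tau$ is $\bot$ if $l=0$, and $X_1\sigma'\tau$ otherwise. By the
first statement it is none of the $\overline B_i$, so $j=n$. The $(l+1)$-st antecedent along
the right branch is $\bot$ in $X\sigma'\tau$ and $Z$ in $\overline C_n$. So $Z=\bot$ and
$\overline C_n=R$. Comparing ranks gives $l=0$, that is, $X\sigma=p$.

\smallskip
Consider an assertion $t\jc X\in\Phi$. If $t\sigma=u_n$ and $X\sigma=p$, then
$(t\jc X)\sigma'=E$ by Claim 1. Its value under $\tau$ is $\varepsilon$, which is also the value
of $u_n\jc p$ in $M_\varepsilon$. Otherwise $(t\jc X)\sigma'\tau$ is false by Claims 1--3 and
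(\ref{SPECIAL}), and $(t\jc X)\sigma$ is false in both $M_0$ and $M_1$. Thus property 1 holds
for assertions. It holds for propositional variables by the choice of $\sigma'$, and it
extends to Boolean combinations. \qed

\proofof{NORULES} Suppose that the theorems of the calculus are exactly the $1$-valid
formulas. Then they are all true in $M_0$, and every instance of a rule from $\mathcal R$
preserves $1$-validity. We show by induction on derivations that all theorems are true in
$M_1$. This is a contradiction, since $\neg(u_n\jc p)$ is false there.

The axioms (A0), (A1), (A2$_1$) are true in $M_1$ by Theorem \ref{SOUND}, and Modus ponens
preserves truth. Let $F_1,\ldots,F_r/G$ belong to $\mathcal R$, and let the formulas
$F_i\sigma$ be theorems true in $M_1$. Apply Lemma \ref{IMITATE} to
$\Phi=\{F_1,\ldots,F_r,G\}$. Each $F_i\sigma$ is true in both $M_0$ and $M_1$, so each
$F_i\sigma'$ is $1$-valid by property 1. Hence $G\sigma'$ is $1$-valid. Take an
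interpretation that makes $E$ true, as in property 2. Property 1 then shows that $G\sigma$
is true in $M_1$. \qed

Lemma \ref{SHAPE} also shows that some terms justify only true formulas in every sharp
injective model. The simplest case it gives is the $1$-valid formula
$[y\cdot((y\cdot x)\cdot x)]\jc p\to p$. This is an obstacle to an analogue of Theorem
\ref{LITERAL} for $\Js{1}$, even with unboundedly many variables in the axioms.

\begin{cor}\label{FACTIVE}
{\rm (a)} Provability in $\Js{1}$ of formulas of the form $t\jc p\to p$ is coNP-complete.

{\rm (b)} Let $\mathit{Ax}\in{\rm NP}$ be a set of $1$-valid formulas of $L$. Suppose that every
$1$-valid formula $F$ of $L$ is a tautological consequence of members of $\mathit{Ax}$ whose
length is bounded by a fixed polynomial in $|F|$. Then ${\rm NP}={\rm coNP}$.
\end{cor}
\proof The set of implicational tautologies is coNP-complete. Indeed, let $C$ be built from
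$q_1,\ldots,q_l$ and $\bot$ by $\to$, and let $C'$ result from replacing $\bot$ with a new
variable $r$. Then $C$ is a tautology iff
$(r\to q_1)\to(\cdots\to((r\to q_l)\to C'))$ is one.

Let $A$ be implicational. Take the model of Lemma \ref{SHAPE}(b) for $A$ and the identity
substitution, with no conclusions for the remaining justification variables. The truth
values of its propositional atoms may be chosen freely. Let $\tau$ fix all terms, send $p$
to $A$ and send all other propositional variables to $\bot$. Let $w$ be the Boolean
valuation under which all propositional variables are false and $t\jc X$ is true iff
$X\tau\in t^*$. It does not depend on the chosen truth values, and it refutes
$T_A\jc p\to p$. The value of a formula $G$ under $w$ is computable in time polynomial in
$|A|+|G|$.

If $A$ is not a tautology, choose the truth values so that $A$ is false. Then $w$ coincides
with truth under $\tau$, so it satisfies all $1$-valid formulas. In particular
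$T_A\jc p\to p$ is not $1$-valid. If $A$ is a tautology, then $T_A\jc p\to p$ is $1$-valid by
Lemma \ref{SHAPE}(a). Together with Corollary \ref{CONP} this proves (a).

Under the assumption of (b), it follows that $A$ is a tautology iff $w$ refutes some member
of $\mathit{Ax}$ whose length is within the given polynomial bound for $T_A\jc p\to p$. This
is an NP condition. \qed

\subsection{The Unification axioms}
In the language $L^v$ a substitution $\theta$ acts on references by
$v_t\theta=v_{t\theta}$. By propositional variables we still mean the members of $P$.

\begin{theo}\label{NOSCHEMES}
Let $n\ge1$. Some theorem of $\Js{k}$ is not derivable by Modus ponens and the Sharpness
rule from substitution instances of theorems of $\Js{k}$ with at most $n$ propositional
variables. Some theorem of $\Jref$ is not derivable by Modus ponens from substitution
instances of theorems of $\Jref$ with at most $n$ propositional variables.
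\end{theo}
\proof We adapt the familiar long-cycle argument which shows that acyclicity is not
finitely axiomatizable. Take the language with one atomic justification $c$ and with
propositional atoms $a_i,b_i$, where $i$ runs over the residues modulo $n+1$. Let $Q$
consist of the expressions that have no subformula $b_i\to a_{i+1}$. The operations of $Q$
are the usual ones, except that $\to$ sends the pair $(b_i,a_{i+1})$ to $a_i$. Make all $a_i$
and $b_i$ true, put $c^*=\{a_0\}$, and give the other terms no conclusions. Evaluate the
remaining formulas by recursion on their written form. Then $Q$ is an injective
quasi-model. It is sharp, because $b_0\ne a_0$ gives $c^*\rhd c^*=\emptyset$.

In the case of $L^v$, take $k=1$ and consider only the interpretations in $Q$ that send all
references to $a_0$. Say that a formula {\em holds in $Q$} if it is true under all the
interpretations considered. This property is preserved by substitution and Modus ponens. It
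is also preserved by the Sharpness rule, by the argument in Theorem \ref{SOUND}.

Let $G$ have at most $n$ propositional variables and let $\sigma$ be one of these
interpretations. We show that $D=D(G,\sigma)$ has no cycles. The components of any element
other than the $a_i$ are shorter than that element, and the $b_i$ have no components. So a
cycle in $D$ passes through all the $a_i$, and then all the $b_i$ belong to $D$. But $b_i$
is not a conclusion, a value of an operation or a value of a reference. It can belong to $D$
only as the value of a propositional variable of $G$, and there are too few of these. By
Lemma \ref{COPY}, if $G$ is $k$-valid, then it holds in $Q$.

Now put $K_0=p$ and $K_{j+1}=q_0\to(q_1\to\cdots\to(q_n\to K_j))$. The formula
\begin{equation}\label{CYCLE}
\neg\,(x\jc K_0\wedge\cdots\wedge x\jc K_k)
\end{equation}
is $k$-valid, since in a model the values of $K_0,\ldots,K_k$ have different lengths. It
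does not hold in $Q$: the assignment $x\mapsto c$, $p\mapsto a_0$, $q_i\mapsto b_i$ sends
every $K_j$ to $a_0$. \qed

{\bf Comment.} The formula (\ref{CYCLE}) is not $(k+1)$-valid, so the logics $\Js{k}$ form a
strictly decreasing chain. Completeness and the coNP bound for $\Js{k}$ also extend to {\em
factive} models, those in which all conclusions are true, once the axiom $t\jc F\to F$ is
added. The quasi-model of Lemma \ref{CANON} is then factive. Lemma \ref{COPY} preserves
factivity, because the conclusions of atoms are true by (\ref{TRUTH}) and $\rhd$ preserves
truth. In a certificate one checks in addition that the conclusions of atoms are true.

\end{document}
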